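# Robust Portfolio Optimization: How Many Assets Must Mix Together?

Claude

*Autonomous unpublished manuscript*

## Abstract

Qiu, Han, Liu and Caffo bound the excess risk of a quantile-based portfolio by a multiple of $c^2\sqrt{\log d/T}$, for $d$ assets, $T$ days and gross exposure $c$. They assume weak serial dependence only for two assets at a time. We show that this bound is optimal in high dimensions, and determine what is gained by replacing two with $k$. Consider elliptical returns with a regular quantile scale, such that any $k$ assets are $\phi$-mixing with uniformly summable coefficients. If $d\ge T^{C_0k}$ for an absolute constant $C_0$, the minimax excess risk is of order
$$\min\Big\{1,\ c^2\sqrt{\frac{\log d}{T\min(k,c^2)}}\Big\}.$$
The lower bound holds even when each day's return vector is exactly Gaussian and any $k$ assets are exactly i.i.d. over time. The upper bound needs no moments. We also show that the result for exactly i.i.d. subsets of assets fails without a condition linking $d$ to $k$.

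## 1 Introduction

A gross-exposure constraint $\|\mathbf w\|_1\le c$ converts an entrywise error in a covariance estimate into a bound on portfolio risk, at the price of a factor $c^2$ [2]. [1] combined this fact with the $Q_n$ scale estimator [3] and obtained the rate $c^2\sqrt{\log d/T}$ for heavy-tailed, serially dependent returns. The rate vanishes only when $c=o\{(T/\log d)^{1/4}\}$.

There is reason to suspect that $c^2$ is wasteful. In $\ell_1$-constrained regression the same fourth root arises from entrywise bounds. For independent data from Gaussian and related models, [4, 5] improved it to a square root, up to logarithms. [6] established minimax rates that are linear in the $\ell_1$ radius. Heavy-tailed minimum variance portfolios have since been studied under moment conditions [7, 8]. These results do not settle the question for [1], whose dependence condition involves only single assets and their pairwise sums and differences.

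In this paper, we find the minimax rate when weak dependence is assumed for $k$ assets at a time. We make three contributions. First, for $d\ge T^{C_0k}$, we construct stationary markets with Gaussian daily returns in which any $k$ assets are i.i.d., yet a spurious hedge cannot be reliably told from a real one. Taking $k=2$ shows that the rate of [1] is optimal under its own assumptions. Second, we attain the lower bound for every $k$ by applying $Q_n$ to baskets of assets. In this regime the cost of leverage falls from $c^2$ to $c$ precisely when about $c^2$ assets mix together. Third, we show that the first result cannot be extended to $k\ge 2\log d+3$.

Several of our tools have precedents. The upper bound uses Maurey's sampling argument [13], in the manner of the transfer principle of [14]. [9, 10] constructed pathological stationary sequences in which any few *time points* are independent, whereas we constrain the entire paths of any few *coordinates*. Our main step turns approximate marginal constraints into exact ones. On the Boolean cube this was done by [11] and, using duality and hypercontractivity, by [12]. We borrow the use of duality. Our variables, however, are whole paths, the target law is correlated across assets, and each day's full cross-section must also be preserved.

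## 2 Background

In this section, we fix notation and recall the problem studied in [1].

### 2.1 Notation

We write $\mathbf e_j$ for the coordinate vectors, $a\wedge b=\min(a,b)$, and $\|\cdot\|_{\max}$ and $\|\cdot\|_F$ for the entrywise maximum and Frobenius norms. For a set $S$ of assets, $\mathbf v_S=|S|^{-1/2}\sum_{j\in S}\mathbf e_j$. Constants are absolute unless a subscript $\eta$ indicates otherwise. For a stationary process, $\phi(n)$ is the supremum of $|\mathbb P(A\mid B)-\mathbb P(A)|$ over events $A$ determined by times $t\ge n$ and non-null events $B$ determined by times $t\le0$.

### 2.2 Quantile-based Risk

For a random variable $Z$ with independent copy $\widetilde Z$, let $\sigma^{\rm Q}(Z)$ be the $1/4$ quantile of $|Z-\widetilde Z|$. Its sample version $\widehat\sigma^{\rm Q}$ is the $1/4$ quantile of $\{|z_s-z_t|\}_{s<t}$. If $\boldsymbol X\in\mathbb R^d$ is elliptical, the scatter matrix $\mathbf R^{\rm Q}$ of [1] satisfies
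$$\mathbf u^{\mathsf T}\mathbf R^{\rm Q}\mathbf u=\sigma^{\rm Q}(\mathbf u^{\mathsf T}\boldsymbol X)^2\quad\text{for all }\mathbf u,$$
because all projections of $\boldsymbol X$ have the same law up to location and scale. For Gaussian returns with covariance $\mathbf\Sigma$, we have $\mathbf R^{\rm Q}=c^{\rm Q}\mathbf\Sigma$ with $c^{\rm Q}\approx0.203$.

For $c\ge1$, let $\mathcal W_c=\{\mathbf w:\mathbf 1^{\mathsf T}\mathbf w=1,\ \|\mathbf w\|_1\le c\}$. A *rule* maps $\boldsymbol X_1,\dots,\boldsymbol X_T$ into $\mathcal W_c$. The excess risk of a portfolio is
$$\mathcal E(\mathbf w)=\mathbf w^{\mathsf T}\mathbf R^{\rm Q}\mathbf w-\min_{\mathbf u\in\mathcal W_c}\mathbf u^{\mathsf T}\mathbf R^{\rm Q}\mathbf u .$$

## 3 Method

In this section, we pass from pairs of assets to baskets. For $m\ge2$, let $\mathcal U_m$ be the set of averages of $m$ vectors from $\{\pm\mathbf e_1,\dots,\pm\mathbf e_d\}$, with repetitions allowed. Put $\widehat\sigma_{\mathbf u}=\widehat\sigma^{\rm Q}(\{\mathbf u^{\mathsf T}\boldsymbol X_t\}_{t=1}^T)$. Let $\widehat{\mathbf R}$ solve
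$$\min_{\mathbf R\succeq0,\ z\ge0} z\quad\text{s.t.}\quad|\mathbf u^{\mathsf T}\mathbf R\mathbf u-\widehat\sigma_{\mathbf u}^2|\le z\,\widehat\sigma_{\mathbf u}^2\ \text{ for all }\mathbf u\in\mathcal U_m,\tag{3.1}$$
and let $\widehat{\mathbf w}_m$ minimize $\mathbf w^{\mathsf T}\widehat{\mathbf R}\mathbf w$ over $\mathcal W_c$.

**Remark 3.1.** For $m=2$, the method uses the same scale estimates as [1]. In general (3.1) is a semidefinite program of size $d^{O(m)}$, which is polynomial only for fixed $m$.

## 4 Theoretical Properties

In this section, we state the results. Proofs are in the supplement. The first lemma shows why larger baskets help.

**Lemma 4.1.** *Suppose $\mathbf R^{\rm Q}\succeq0$ has diagonal entries at most 1, and $|\mathbf u^{\mathsf T}(\mathbf R-\mathbf R^{\rm Q})\mathbf u|\le\epsilon\,\mathbf u^{\mathsf T}\mathbf R^{\rm Q}\mathbf u$ on $\mathcal U_m$, where $\epsilon\le1/2$. Then any minimizer $\widehat{\mathbf w}$ of $\mathbf w^{\mathsf T}\mathbf R\mathbf w$ over $\mathcal W_c$ satisfies $\mathcal E(\widehat{\mathbf w})\le4\epsilon(1+4c^2/m)$.*

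We now specify the model. Throughout, $T\ge2$, $2\le k\le d$, $\Phi\ge1$ and $0<\eta\le1/5$.

**Condition 1.** *The process $\{\boldsymbol X_t\}_{t\in\mathbb Z}$ is stationary, and the joint process of any $k$ assets satisfies $1+\sum_{n\ge1}\phi(n)\le\Phi$.*

**Condition 2.** *$\boldsymbol X_1$ is absolutely continuous and elliptical, with $\max_j\mathbf R^{\rm Q}_{jj}\le1$. The common distribution function $G_0$ of $|\mathbf u^{\mathsf T}(\boldsymbol X_1-\widetilde{\boldsymbol X}_1)|/\sigma^{\rm Q}(\mathbf u^{\mathsf T}\boldsymbol X_1)$, $\mathbf u\neq\mathbf 0$, satisfies $|G_0(y)-1/4|\ge\eta|y-1|$ for $|y-1|\le1/2$.*

The requirement on $G_0$ is a scale-free form of the identifiability condition of [1]. It involves no moments and holds for Gaussian returns. Let $\mathcal P_k$ be the class of processes satisfying both conditions, and define
$$r_k=1\wedge c^2\sqrt{\frac{\Phi\log d}{(k\wedge c^2)\,T}}.$$

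**Theorem 4.2.** *Let $d\ge T$ and $m=k\wedge\max(2,\lceil c^2\rceil)$. Take $\widehat{\mathbf w}=\widehat{\mathbf w}_m$ if $r_k$ is below a sufficiently small constant depending on $\eta$, and $\widehat{\mathbf w}=\mathbf e_1$ otherwise. Then $\sup_{\mathcal P_k}\mathbb E\,\mathcal E(\widehat{\mathbf w})\le C_\eta r_k$.*

Our main result is the following example.

**Theorem 4.3.** *There are constants $C_0,c_0>0$ with the following property. If $d\ge T^{C_0k}$, there is a finite family of stationary processes such that, in each of them,*

1. *$\boldsymbol X_t\sim N_d(\mathbf 0,\mathbf\Sigma)$, where $\mathbf\Sigma-\mathbf I$ is positive semidefinite of rank at most two and $\max_j\mathbf\Sigma_{jj}\le3$;*
2. *the returns of any $k$ assets form an i.i.d. sequence;*
3. *the whole process is $2T$-dependent;*

*and, on average over the family, every rule satisfies*
$$\mathbb E\,\mathcal E(\widehat{\mathbf w})\ge c_0\Big\{1\wedge c^2\sqrt{\frac{\log d}{(k\wedge c^2)T}}\Big\}.$$
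*If $k\ge c^2$, it suffices that $d\ge T^{C_0}$, and the processes can be taken i.i.d.*

Slowing down these processes gives the dependence on $\Phi$.

**Theorem 4.4.** *Suppose that $d\ge T^{C_0k}$, or that $k\ge c^2$ and $d\ge T^{C_0}$, for a sufficiently large constant $C_0$. Then, for a constant $c_1>0$,*
$$c_1r_k\le\inf_{\widehat{\mathbf w}}\sup_{\mathcal P_k}\mathbb E\,\mathcal E(\widehat{\mathbf w})\le C_\eta r_k .$$

Under these dimension conditions, we draw three consequences.

1. The processes of Theorem 4.3 with $k=2$ satisfy the mixing condition of [1] for every decay exponent. They satisfy its density condition with absolute constants, and $\mathbf R^{\rm Q}\succeq0.2\,\mathbf I$. Hence the order $c^2\sqrt{\log d/T}$ in Theorems 4.4 and 4.7 of [1] cannot be improved by any rule, whenever it is below the trivial bound 1.
2. For fixed $\Phi$, uniform consistency is possible if and only if both $c^4\log d=o(kT)$ and $c^2\log d=o(T)$. No fixed $k$ removes the fourth-root limit on leverage.
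3. Once $k\ge c^2$, the rate is $1\wedge c\sqrt{\Phi\log d/T}$. For jointly mixing elliptical returns this gains a factor $c$ over [1], still without moments.

The next result shows that Theorem 4.3 needs a condition linking $d$ to $k$.

**Proposition 4.5.** *Suppose properties 1 and 2 of Theorem 4.3 hold with $k\ge2\log d+3$. Put $r=\sqrt{\log d/T}$ and $b=(c^2\log d)^{1/3}$, and assume $rb^2\le1$. Then there is a rule, depending only on $c,d,T$, for which*
$$\mathcal E(\widehat{\mathbf w})\le Crb^2=C\,c^{4/3}(\log d)^{7/6}\,T^{-1/2}$$
*with probability at least $1-2/d$.*

For example, take $d=T^a$ with a fixed integer $a\ge1$, $c=T^{1/8}$ and $k=\lceil2\log d\rceil+3$. The formula in Theorem 4.3 is then of order $T^{-1/4}$, while the proposition gives $T^{-1/3}$ up to logarithms. Thus the range $k\lesssim\log d/\log T$ in Theorem 4.3 cannot be enlarged by more than a factor of order $\log T$.

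## 5 A Least Favorable Market

In this section, we construct the example in the main case, where $k<c^2$ and $k\log d\le T$. Assume $d\ge T^{C_0k}$, and set
$$N=2T,\qquad M=\lfloor\sqrt d\rfloor,\qquad s=\big\lceil20\sqrt{Nk/\log M}\,\big\rceil .$$
Then $k\le\log M$ and $12k\le s\le21\sqrt N$. A *pool* consists of $s$ groups of $M$ assets. A *selection* contains one asset from each group.

### 5.1 Two Competing Hedges

Among the first $d/2$ assets, choose a set $A$ of $s$ *anchors* and two pools, all disjoint. For $i\in\{1,2\}$ and a selection $S_i$ from pool $i$, define
$$\mathbf\Sigma_{i,S_i}=\mathbf I+\boldsymbol\beta\boldsymbol\beta^{\mathsf T}+(\mathbf v_{S_i}-\mathbf v_A)(\mathbf v_{S_i}-\mathbf v_A)^{\mathsf T},\qquad\boldsymbol\beta=\mathbf 1-\delta\mathbf v_A,\quad\delta=1\wedge\frac c{2\sqrt s}.\tag{5.1}$$
The anchors are attractive because their market loading is low. They are also exposed to a weak second factor, which the assets in $S_i$ hedge. We will make a random selection from the other pool imitate this hedge throughout the sample.

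### 5.2 Hiding the Spurious Hedge

A *column* is a vector in $\mathbb R^N$ indexed by days, and a *row* collects the entries of all columns on one day. Consider an array $\mathbf C$ of $2s$ *core* columns and an array $\mathbf x$ of $sM$ pool columns. Let $F$ and the noise columns $\varepsilon_j$ be independent $N(\mathbf 0,\mathbf I_N)$ vectors.

- Under $Q$, each core column equals $F/\sqrt s+\varepsilon_j$, and each pool column equals $\varepsilon_j$.
- Under $P_S$, the pool columns in the selection $S$ instead equal $F/\sqrt s+\varepsilon_j$.

**Lemma 5.1.** *There are events $\mathcal A_S$, determined by $(F,\mathbf C,\mathbf x)$, with $P_S(\mathcal A_S)\ge9/10$, and an absolutely continuous law $D$ for $(\mathbf C,\mathbf x)$, such that*

(a) *each row has the same law under $D$ as under $Q$;*

(b) *any $k$ columns have the same joint law under $D$ as under $Q$;*

(c) $D(\cdot)\ge\frac12M^{-s}\sum_SP_S(\{(\mathbf C,\mathbf x)\in\cdot\}\cap\mathcal A_S)$.

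Given $(i,S_i)$, form an $N\times d$ array $\mathbf Z$ as follows. Draw $(\mathbf C,\mathbf x)$ from $D$. Give the anchors the negatives of the first $s$ core columns, give $S_i$ the other core columns, and give pool $3-i$ the array $\mathbf x$. Fill all remaining entries with independent standard normals. A *block* consists of the $N$ vectors $\boldsymbol\beta Y_t+\boldsymbol Z_t$, where the $Y_t$ are further independent standard normals. By (a), each day has law $N_d(\mathbf 0,\mathbf\Sigma_{i,S_i})$. By (b), any $k$ assets are i.i.d. within the block.

To obtain a stationary process, mark each integer independently with probability $1/T$. Start an independent block at each mark, and run it until the next mark or for $N$ days, whichever comes first. Fill uncovered days with independent $N_d(\mathbf 0,\mathbf\Sigma_{i,S_i})$ vectors.

Properties 1 and 2 of Theorem 4.3 hold given the marks, and hence unconditionally. Property 3 holds because $\boldsymbol X_t$ is a fixed function of i.i.d. objects attached to the times in $(t-N,t]$.

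## 6 Discussion

The factor $c^2$ in [1] is the exact price of assuming weak dependence only for pairs. It is present without heavy tails, without small eigenvalues, and without any serial dependence in any pair. The reason is that a leveraged portfolio can exploit many small correlations at once, and a condition on $k$ assets does not prevent them from being spurious together.

Two questions remain open. One is the minimax rate when $\log d/\log T\ll k\ll c^2$, including whether the exponent $4/3$ in Proposition 4.5 is sharp. The other is whether the rate of Theorem 4.2 is attainable in polynomial time for growing $k$. We have not tried to optimize $C_0$.

## Supplement

### A Upper Bounds

**Proof of Lemma 4.1.** Put $\mathbf\Delta=\mathbf R-\mathbf R^{\rm Q}$. For $\|\mathbf w\|_1\le c$, there is a random $\mathbf a\in\{\pm\mathbf e_j\}\subset\mathcal U_m$ with mean $\mathbf w/c$. Let $\mathbf u$ be the average of $m$ independent copies of $\mathbf a$. For any matrix $\mathbf M$,
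$$\mathbb E\,\mathbf u^{\mathsf T}\mathbf M\mathbf u=(1-1/m)\,\mathbf w^{\mathsf T}\mathbf M\mathbf w/c^2+\mathbb E\,\mathbf a^{\mathsf T}\mathbf M\mathbf a/m .$$
Applying this to $\mathbf\Delta$ and to $\mathbf R^{\rm Q}$ gives
$$|\mathbf w^{\mathsf T}\mathbf\Delta\mathbf w|\le\epsilon\{\mathbf w^{\mathsf T}\mathbf R^{\rm Q}\mathbf w+2c^2/(m-1)\}.$$
The optimal risk $R_*$ is at most 1, since $\mathbf e_1\in\mathcal W_c$. Comparing $\widehat{\mathbf w}$ with an optimal portfolio gives $(1-\epsilon)\{R_*+\mathcal E(\widehat{\mathbf w})\}\le(1+\epsilon)R_*+8\epsilon c^2/m$, and the claim follows. ∎

**Proof of Theorem 4.2.** Since $\mathcal E(\mathbf e_1)\le1$, we may assume that $r_k$ is small. We use Rio's inequality [16, Corollary 2.1]: a centered sequence with $|\xi_t|\le1$ satisfies
$$\mathbb P\Big(\Big|\sum_{t\le T}\xi_t\Big|\ge Tx\Big)\le\sqrt e\,\exp\Big\{-\frac{Tx^2}{2(1+4\sum_{n\ge1}\phi(n))}\Big\}.$$
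Set $x=8\sqrt{\Phi m\log d/T}$. Because $k\wedge c^2\le m\le2c^2$, we have $x(1+4c^2/m)\le Cr_k$.

For nonzero $\mathbf u\in\mathcal U_m$, let $H$ and $H_T$ be the true and empirical distribution functions of $\mathbf u^{\mathsf T}\boldsymbol X_t$. This series involves at most $k$ assets. Apply Rio's inequality at the $j/T$ quantiles of $H$. Outside an event of probability $\sqrt e\,T(2d)^md^{-8m}\le d^{-m}$, we obtain $\|H_T-H\|_\infty\le x+1/T$ for all such $\mathbf u$.

The sections of $\{(a,b):|a-b|\le y\}$ are intervals, so its probabilities under $H_T\otimes H_T$ and $H\otimes H$ differ by at most $4\|H_T-H\|_\infty$. Removing the diagonal pairs changes the empirical probability by at most $1/T$. Condition 2 therefore gives
$$|\widehat\sigma_{\mathbf u}/\sigma^{\rm Q}(\mathbf u^{\mathsf T}\boldsymbol X_1)-1|\le\theta:=2(4x+5/T)/\eta,$$
where $\theta\le1/16$ because $r_k$ is small.

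It follows that $(\mathbf R^{\rm Q},3\theta)$ is feasible in (3.1). Hence
$$|\mathbf u^{\mathsf T}(\widehat{\mathbf R}-\mathbf R^{\rm Q})\mathbf u|\le6\theta\widehat\sigma_{\mathbf u}^2\le8\theta\,\mathbf u^{\mathsf T}\mathbf R^{\rm Q}\mathbf u\quad\text{on }\mathcal U_m,$$
and Lemma 4.1 gives $\mathcal E\le C_\eta r_k$. The exceptional event contributes at most $c^2d^{-m}\le c^2/\sqrt{mT}\le Cr_k$. ∎

**Proof of Proposition 4.5.** Put $\widehat{\mathbf\Sigma}=T^{-1}\sum_t\boldsymbol X_t\boldsymbol X_t^{\mathsf T}$, $\mathbf\Delta=\widehat{\mathbf\Sigma}-\mathbf\Sigma$, $q=1+1/\log d$ and $\lambda=r\log d/b$. Then $\lambda c^2=rb^2\le1$. Let $\widehat{\mathbf w}$ minimize $\mathbf w^{\mathsf T}\widehat{\mathbf\Sigma}\mathbf w+\lambda\|\mathbf w\|_q^2$ over $\mathcal W_c$, and let $\mathbf w_\lambda$ be its population version. Comparison with $\mathbf e_1$ gives $\mathbf w_\lambda^{\mathsf T}\mathbf\Sigma\mathbf w_\lambda\le4$.

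Choose an even $p\in[2\log d,2\log d+2]$. Each monomial of $(\mathbf\Delta\mathbf w_\lambda)_j^p$ involves at most $p+1\le k$ assets. The expectation of this power is thus the same as for i.i.d. Gaussian data, and is at most $(Cr)^p$ by Bernstein's moment bound. Markov's inequality gives $\|\mathbf\Delta\mathbf w_\lambda\|_\infty\le Cr$ with probability at least $1-1/d$. Since pairs of assets are i.i.d., also $\|\mathbf\Delta\|_{\max}\le Cr$ with probability at least $1-1/d$.

Let $\mathbf u=\widehat{\mathbf w}-\mathbf w_\lambda$. The function $\|\cdot\|_q^2$ is $2(q-1)$-strongly convex with respect to $\|\cdot\|_q$ [17], and $\|\mathbf u\|_1\le e\|\mathbf u\|_q$. Subtracting the two first-order conditions and using $\widehat{\mathbf\Sigma}\succeq0$ yields
$$\lambda(q-1)\|\mathbf u\|_q^2\le\|\mathbf u\|_1\|\mathbf\Delta\mathbf w_\lambda\|_\infty .$$
Thus $\|\mathbf u\|_1\le Cb$. By the optimality of $\widehat{\mathbf w}$ and $\mathbf w_\lambda$, the excess variance is at most $\lambda c^2+2|\mathbf u^{\mathsf T}\mathbf\Delta\mathbf w_\lambda|+|\mathbf u^{\mathsf T}\mathbf\Delta\mathbf u|\le Crb^2$. ∎

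### B Proof of Lemma 5.1

A function has *degree at most $k$* if it is a finite sum of bounded functions, each involving at most $k$ columns. For independent columns, let $E_j$ integrate out column $j$. The Hoeffding components
$$\varphi_U=\prod_{j\in U}(I-E_j)\prod_{j\notin U}E_j\,\varphi$$
sum to $\varphi$ and satisfy $\|\varphi_U\|_1\le2^{|U|}\|\varphi\|_1$. They vanish when $|U|$ exceeds the degree.

We need one inequality for these components. Its proof uses a Riesz product with imaginary coefficients, as in [15].

**Lemma B.1.** *If $\varphi$ has degree at most $k$ in $M$ independent columns, then $\sum_j\|\varphi_{\{j\}}\|_1\le4k\sqrt M\,\|\varphi\|_1$.*

*Proof.* Let $\sigma_j=\operatorname{sign}\varphi_{\{j\}}-\mathbb E\operatorname{sign}\varphi_{\{j\}}$, and for real $z$ put
$$p(z)=\operatorname{Im}\,\mathbb E\Big[\varphi\prod_j\Big(1+\frac{\mathrm iz\sigma_j}{2\sqrt M}\Big)\Big].$$
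The $\sigma_j$ are independent and centered, so $p$ is a polynomial of degree at most $k$. Since $|\sigma_j|\le2$, we have $|p|\le\sqrt e\,\|\varphi\|_1$ on $[-1,1]$. Also $p'(0)=\sum_j\|\varphi_{\{j\}}\|_1/(2\sqrt M)$. Bernstein's polynomial inequality $|p'(0)|\le k\max_{[-1,1]}|p|$ completes the proof. ∎

From now on, norms and unmarked expectations refer to $Q$. Set
$$\alpha=\frac1{10N},\qquad B=(4N/\alpha^2)^2,\qquad\Gamma=(5s)^k .$$
Each of $k,s,N,1/\alpha,B,\Gamma$ is at most $T^{Ck}$. By taking $C_0$ large, we may assume that each is at most $M^{1/100}$, and that $M$ exceeds any given constant.

**Step 1: likelihood ratios of a few columns.** Fix $S$, a subset $V\subset S$ of size $\ell\le k$, and a set $W$ of at most $k$ core columns. Under $P_S$, the residual
$$F^V=\sqrt{1+\ell/s}\,\{F-\mathbb E_{P_S}(F\mid\mathbf x_V)\}$$
is standard normal and independent of $\mathbf x_V$. Let $\Lambda_{V,W}$ be the density of the $P_S$-law of $(\mathbf x_V,F^V,\mathbf C_W)$ with respect to the $Q$-law of $(\mathbf x_V,F,\mathbf C_W)$. It equals 1 when $V$ is empty.

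Consider a single day, and in both triples subtract $s^{-1/2}$ times the middle variable from each core coordinate. Under $Q$, the result is standard normal. Under $P_S$, the vector $\mathbf x_V$ has covariance $\mathbf I+\mathbf 1\mathbf 1^{\mathsf T}/s$, and the core coordinates become $\varepsilon_j+(F-F^V)/\sqrt s$. Here $F-F^V$ is linear in $(\mathbf x_V,F^V)$, with variance $2-2(1+\ell/s)^{-1/2}\le\ell/s$.

The result under $P_S$ is therefore $\mathbf I+\mathbf K$ times a standard normal vector, where
$$\|\mathbf K\|_F\le\frac{\ell}{2s}+\frac{\sqrt{k\ell}}s\le\frac{2\sqrt{k\ell}}s .$$
Its covariance is $\mathbf I+\mathbf\Delta$ with $\|\mathbf\Delta\|_F\le6\sqrt{k\ell}/s\le1/2$. As the days are independent,
$$\mathbb E_{P_S}\Lambda_{V,W}(\mathbf x_V,F^V,\mathbf C_W)=\det(\mathbf I-\mathbf\Delta^2)^{-N/2}\le e^{36Nk\ell/s^2}\le M^{\ell/10}.\tag{B.1}$$

**Step 2: truncation.** Write $\mathbf x_t$ and $\mathbf C_t$ for the rows on day $t$. Let $f(\mathbf x_{t,S},\mathbf C_t)$ be the density of this day's row under $P_S$ with respect to $Q$. It is an average of $e^{y\zeta-y^2/2}$ over the law of $y=F_t$ given $\mathbf C_t$, where $\zeta=s^{-1/2}\sum_{j\in S}x_{tj}$. So $f\le e^{\zeta^2/2}$. Under $P_S$ we have $\zeta\sim N(0,2)$, whence $P_S(f>B)\le2B^{-1/2}$.

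Let $\mathcal G_S^0$ be the event that $f(\mathbf x_{t,S},\mathbf C_t)\le B$ for all $t$, and $\Lambda_{V,W}(\mathbf x_V,F^V,\mathbf C_W)\le M^{|V|/5}$ for all $V,W$ as in Step 1. By (B.1) and Markov's inequality,
$$1-P_S(\mathcal G_S^0)\le2NB^{-1/2}+\Gamma\sum_{\ell\ge1}(sM^{-1/10})^\ell\le\alpha^2 .$$
The core has the same law under $Q$ and under every $P_S$. The event $\mathcal C=\{P_S(\mathcal G^0_S\mid\mathbf C)\ge1-\alpha\}$ does not depend on $S$, and has probability at least $1-\alpha$. Put $\mathcal G_S=\mathcal G^0_S\cap\mathcal C$. This event depends only on $(F,\mathbf C,\mathbf x_S)$.

Next define
$$\Psi_t=M^{-s}\sum_{S'}(f\,1_{\{f\le B\}})(\mathbf x_{t,S'},\mathbf C_t),\qquad\mathcal R=\{\max_t\Psi_t\le1+\alpha\}.$$
We have $\mathbb E(\Psi_t\mid\mathbf C)\le1$, and changing one pool entry changes $\Psi_t$ by at most $B/M$. Fixing $s+k$ pool columns thus raises the conditional mean by at most $(s+k)B/M\le\alpha/2$. By McDiarmid's inequality, for any set $U$ of at most $k$ pool columns,
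$$P_S(\mathcal R^c\mid F,\mathbf C,\mathbf x_S,\mathbf x_U)\le N\exp\Big(-\frac{\alpha^2M}{2sB^2}\Big)\le e^{-\sqrt M}.\tag{B.2}$$

Set $\mathcal A_S=\mathcal G_S\cap\mathcal R$. Then $P_S(\mathcal A_S)\ge1-3\alpha\ge9/10$. Let $L$ be the $Q$-density of the measure $M^{-s}\sum_SP_S(\{(\mathbf C,\mathbf x)\in\cdot\}\cap\mathcal A_S)$. It vanishes off $\mathcal C$. On $\mathcal C$,
$$1-2\alpha\le\mathbb E(L\mid\mathbf C)\le1,\qquad\mathbb E(L\mid\mathbf C,\mathbf x_t)\le\Psi_t1_{\{\Psi_t\le1+\alpha\}}\le1+\alpha.\tag{B.3}$$

**Step 3: a change of measure.** Let $U$ be a set of at most $k$ pool columns. Let $\psi(\mathbf x_U,\mathbf C)$ be a finite sum of bounded functions, each involving $\mathbf x_U$ and at most $k$ core columns. We claim that
$$\mathbb E_{P_S}\big[1_{\mathcal G_S}|\psi|\big]\le\Gamma M^{|U\cap S|/5}\|\psi\|_1.\tag{B.4}$$

Under $Q$, the core columns are independent given $(\mathbf x_U,F)$. The conditional Hoeffding decomposition gives
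$$\psi(\mathbf x_U,\mathbf C)=\sum_{|W|\le k}\psi_W(\mathbf x_U,F,\mathbf C_W),\qquad\sum_W\|\psi_W\|_1\le\Gamma\|\psi\|_1 .$$
The left side of the identity does not involve $F$. We may therefore substitute $F^V$ for $F$, with $V=U\cap S$. The columns in $U\setminus S$ are independent standard normal vectors under both laws. Hence the $P_S$-law of $(\mathbf x_U,F^V,\mathbf C_W)$ has density $\Lambda_{V,W}$ relative to the $Q$-law of $(\mathbf x_U,F,\mathbf C_W)$. This density is at most $M^{|V|/5}$ on $\mathcal G_S$. Summing over $W$ proves (B.4).

**Step 4: functions of low degree barely detect $L$.** Let $\mathcal H$ be the space of functions $\varphi(\mathbf C,\mathbf x)$ of degree at most $k$ with $\mathbb E(\varphi\mid\mathbf C)=0$. We show that
$$|\mathbb E(L\varphi)|\le\alpha\|\varphi\|_1\qquad\text{for all }\varphi\in\mathcal H.\tag{B.5}$$
Decompose $\varphi=\sum_{1\le|U|\le k}\varphi_U(\mathbf x_U,\mathbf C)$ in the pool columns, with $\mathbf C$ held fixed. Then
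$$\mathbb E(L\varphi)=M^{-s}\sum_{S,U}\mathbb E_{P_S}[1_{\mathcal G_S}\varphi_U]-M^{-s}\sum_{S,U}\mathbb E_{P_S}[1_{\mathcal G_S}1_{\mathcal R^c}\varphi_U].$$

In the first sum, the terms with $U\not\subset S$ vanish, as one sees by integrating out a column of $U\setminus S$. A set $U$ with one column in each of $\ell$ groups lies in a fraction $M^{-\ell}$ of the selections. Fix these $\ell$ groups and integrate out the others. Applying Lemma B.1 to the $\ell$ groups in turn, each time with the remaining variables fixed, gives
$$\sum_U\|\varphi_U\|_1\le(4k\sqrt M)^\ell\|\varphi\|_1,$$
where $U$ ranges over the sets with one column in each of these groups. There are at most $s^\ell$ choices of groups. By (B.4), the first sum is bounded in absolute value by
$$\Gamma\sum_{\ell\ge1}(4ksM^{-3/10})^\ell\,\|\varphi\|_1\le\frac\alpha2\|\varphi\|_1 .$$

The second sum involves at most $(2sM)^k$ sets $U$. By (B.2), (B.4) and $k\le\log M$, it is bounded in absolute value by
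$$e^{-\sqrt M}(2sM)^k\,\Gamma M^{k/5}2^k\|\varphi\|_1\le\frac\alpha2\|\varphi\|_1 .$$
This proves (B.5).

**Step 5: the exact correction.** By (B.5) and the Hahn–Banach theorem, there is a function $h(\mathbf C,\mathbf x)$ with $\|h\|_\infty\le\alpha$ and $\mathbb E[(L-h)\varphi]=0$ for all $\varphi\in\mathcal H$. Define
$$\Pi g=\mathbb E(g\mid\mathbf C)+\sum_{t=1}^N\{\mathbb E(g\mid\mathbf C,\mathbf x_t)-\mathbb E(g\mid\mathbf C)\},\qquad\rho=1+\tfrac12(I-\Pi)(L-h).$$
By (B.3), $\Pi L\le1+3N\alpha$. Also $\|(I-\Pi)h\|_\infty\le2N\alpha$. Therefore
$$\rho\ge L/2+(1-5N\alpha)/2\ge L/2 .$$
The pool rows are independent given $\mathbf C$, so $\mathbb E(\rho\mid\mathbf C,\mathbf x_t)=1$ for every $t$. Thus $dD=\rho\,dQ$ defines a probability law satisfying (a) and (c).

Finally, let $\varphi$ be a bounded function of at most $k$ columns. The operator $\Pi$ only integrates out independent pool entries, so $(I-\Pi)\varphi\in\mathcal H$. Since $\Pi$ is self-adjoint,
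$$\mathbb E[(\rho-1)\varphi]=\tfrac12\mathbb E[(L-h)(I-\Pi)\varphi]=0 .$$
This is (b). ∎

### C Lower Bounds

**Proof of Theorem 4.3.** Since $\mathbf R^{\rm Q}=c^{\rm Q}\mathbf\Sigma$, it suffices to bound the excess variance.

In both constructions below, the last $\lfloor d/2\rfloor$ assets have market loading 1 and independent unit noise. Long positions of total weight $p\le(c/2)\wedge\sqrt s$ in the other assets can be completed to a portfolio by spreading $1-p$ equally over these last assets. The gross exposure is $p+|1-p|\le c$, and the completion adds at most $3s/d$ to $\|\mathbf w\|_2^2$.

*Case 1: $k<c^2$ and $k\log d\le T$.* Use the processes of Section 5. Fix selections $S_1,S_2$ and $\mathbf w\in\mathcal W_c$. With $a=\mathbf v_A^{\mathsf T}\mathbf w$ and $b_i=\mathbf v_{S_i}^{\mathsf T}\mathbf w$, (5.1) gives
$$\mathbf w^{\mathsf T}\mathbf\Sigma_{i,S_i}\mathbf w=(1-\delta a)^2+(a-b_i)^2+\|\mathbf w\|_2^2 .$$
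We have $\|\mathbf w\|_2^2\ge a^2+b_1^2+b_2^2$ and $b^2+(a-b)^2/2\ge a^2/3$. The average of the two variances is thus at least
$$(1-\delta a)^2+\tfrac53a^2\ge1-\frac{\delta^2}{5/3+\delta^2}.$$

An investor who knows $(i,S_i)$ can complete $a_*\mathbf v_A+(a_*/2)\mathbf v_{S_i}$, where $a_*=\delta/(3/2+\delta^2)$. The total long weight is at most $\delta\sqrt s$, and the variance is at most $1-\delta^2/(3/2+\delta^2)+3s/d$. So for every $\mathbf w$, the average of the two excess variances is at least
$$\delta^2/40-3s/d\ge\delta^2/80.\tag{C.1}$$

With probability at least $e^{-1}(1-e^{-1})>1/5$, there is a mark in $\{2-T,\dots,1\}$ and none in $\{2,\dots,T\}$. Given such marks, the rule is a function of a single block.

Introduce an auxiliary law $\bar P$ for a block, under which $S_1,S_2$ are independent uniform selections and *both* load on $F$. For either $i$, take the negated anchors and $S_i$ as the core. Given the selections, the core and pool $3-i$ then have law $P_{S_{3-i}}$. Let $\mathcal A^i$ be the corresponding event of Lemma 5.1. By (c), the true block law for $(i,S_i)$ dominates $\frac12\bar P(\,\cdot\cap\mathcal A^i\mid S_i)$.

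Excess variance is nonnegative, and $\bar P(\mathcal A^1\cap\mathcal A^2)\ge4/5$. By (C.1), the expected excess variance, averaged over $(i,S_i)$, is at least
$$\frac15\cdot\frac12\cdot\frac45\cdot\frac{\delta^2}{80}.$$
Finally, $\delta^2=1\wedge c^2/(4s)$ is at least a constant times $1\wedge c^2\sqrt{\log d/(kT)}$.

*Case 2: $k\ge c^2$ or $k\log d>T$.* It suffices to prove a lower bound of order $1\wedge c\sqrt{\log d/T}$. We use i.i.d. data and a standard Fano argument, as in regression [6]. This case needs only $d\ge T^{C_0}$. Keep $M=\lfloor\sqrt d\rfloor$, and now set
$$b^2=1\wedge\frac{\log M}{4T},\qquad s=\lfloor(c/b)\wedge b^{-2}\rfloor,\qquad\delta=b\sqrt s .$$
Then $1\le s\le4T$ and $(1\wedge cb)/2\le\delta^2\le1$.

Take one pool and a uniform selection $S$. Let $\boldsymbol X_t=(\mathbf 1-\delta\mathbf v_S)Y_t+\boldsymbol Z_t$, where all $Y_t$ and $\boldsymbol Z_t$ are independent and standard normal. The variance of $\mathbf w$ is $(1-\delta\mathbf v_S^{\mathsf T}\mathbf w)^2+\|\mathbf w\|_2^2$. Completing $(\delta/2)\mathbf v_S$ shows that the optimal variance is at most $1-\delta^2/2+3s/d\le1-3\delta^2/8$.

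Reveal the $Y_t$ to the rule. The groups then form independent $M$-ary testing problems, each with mutual information at most $Tb^2/2$. By Fano's inequality, the posterior probabilities $\pi_j$ within a group satisfy
$$\mathbb E\sum_j\pi_j^2\le\mathbb E\max_j\pi_j\le\frac{Tb^2/2+\log2}{\log M}\le\frac14 .$$
Hence the posterior mean $\bar{\mathbf v}$ of $\mathbf v_S$ has $\mathbb E\|\bar{\mathbf v}\|_2^2\le1/4$. Every rule has expected variance at least
$$\mathbb E\big(1-2\delta\bar{\mathbf v}^{\mathsf T}\widehat{\mathbf w}+\|\widehat{\mathbf w}\|_2^2\big)\ge1-\delta^2/4 .$$
Its expected excess variance is therefore at least $\delta^2/8$. ∎

**Proof of Theorem 4.4.** The upper bound is Theorem 4.2. For the lower bound, take the family of Theorem 4.3 for sample size $T'=\lceil2T/\Phi\rceil+1\le T^3$, enlarging $C_0$ accordingly. Observe $\boldsymbol X_{\tau(t)}$, where $\tau$ is an independent two-sided walk with $\tau(0)=0$ and Bernoulli$(1/\Phi)$ increments.

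The new process is stationary and satisfies Condition 2, since $3c^{\rm Q}<1$. Any $k$ assets form a Markov chain that is redrawn independently with probability $1/\Phi$ at each step. Thus $\phi(n)\le(1-1/\Phi)^n$, and Condition 1 holds.

With probability at least $1/2$, the sample involves at most $T'$ consecutive days of the original process. Apply Theorem 4.3 conditionally on $\tau$. Since $T'\le4\max(1,T/\Phi)$, the resulting lower bound is at least a constant times $r_k$. ∎
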